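\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\Y}{\mathsf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}[1]{\pi^{\otimes #1}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}
\title{The critical degree for U-statistics of a Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an i.i.d.\ sample of size $n$, U-statistics of degree $m$ are consistent,
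uniformly over bounded kernels, exactly when $m=o(n)$. We find the
corresponding necessary and sufficient condition for an arbitrary Harris
ergodic Markov chain. It involves a truncated chi-square divergence attached to
the resolvent of the chain, and no mixing rate is assumed. For a uniformly
ergodic chain whose transition density with respect to the stationary law is
$p$, the critical degree is $n/\sqrt{\E[p(Y_0,Y_1)\wedge n]}$. Every power of
$n$ between $\sqrt n$ and $n$ occurs, even among chains that mix at an
arbitrarily fast geometric rate.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider observations $Y_1,\dots,Y_n$ in a measurable space $(\Y,\mathcal Y)$
and a symmetric kernel $h:\Y^m\to\mathbb R$ of degree $m\le n$. The U-statistic
\[
U_{n,m}(h)=\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}h(Y_{i_1},\dots,Y_{i_m})
\]
estimates $\pp m h$, where $\pi$ is the marginal or limiting law of the
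observations. For i.i.d.\ data it is unbiased, and \citet{hoeffding} proved that
\begin{equation}\label{eq:hoeffding}
\Var U_{n,m}(h)\le \frac mn\,\Var h(Y_1,\dots,Y_m).
\end{equation}
The degree may therefore be any $o(n)$, and the kernel may change arbitrarily
with $n$ as long as it stays bounded. This fact underlies the theory of
U-statistics of infinite order and its applications to subsampled ensembles; see
\citet{frees}, \citet{mentch}, \citet{song} and \citet{peng}.

For dependent data, most of the literature keeps the degree fixed. Absolutely
regular sequences are treated in \citet{yoshihara} and \citet{arcones}, and
Markov chains in \citet{bertail} and \citet{duchemin}. The work closest to this
paper is that of \citet{fort}, whose Corollary~2.2 bounds the $L^2$ distance
between $U_{n,m}(h)$ and $\pp m h$ for an ergodic chain and a bounded kernel,
with constants that are explicit in $m$. The first term of that bound is already
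of order $m/\sqrt n$. This leads to the question: \emph{for a given chain, how
fast can the degree grow before the law of large numbers breaks down?}

We answer it by a necessary and sufficient condition, valid for every Harris
ergodic chain and every initial distribution. Once $m\gg\sqrt n$, almost every
term of $U_{n,m}(h)$ contains many pairs of consecutive observations. A
symmetric kernel is not told which pairs these are, and the issue is whether it
can detect them from their values. Consequently the answer is not determined by
the mixing rate. It depends on how singular the transitions are with respect to
$\pi$.

Related effects are known in other models. The scales $\sqrt n$ and $n$ appear,
for general and for finite spaces respectively, in the finite de Finetti
theorems of \citet{diaconis}. Chi-square quantities control the dependence that
survives a random permutation in the broken sample problem \citep{bai,jiao} and
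in permutation mixtures \citep{han}. The last three papers permute independent
variables or independent pairs, and bound the second moment of a likelihood
ratio by orthogonal expansions. We use orthogonal expansions too, but here the
likelihood ratio need not exist, let alone be square integrable. The
intermediate scales come from the level at which it has to be truncated.

\section*{Notations}

The $\sigma$-field $\mathcal Y$ is countably generated, and $P$ is a Markov
kernel on $(\Y,\mathcal Y)$ with stationary distribution $\pi$. We write
$\PP_\mu$ and $\E_\mu$ for the law and the expectation of the chain
$(Y_k)_{k\ge0}$ started from $\mu$. The kernel $\Pi$ is defined by
$\Pi(x,\cdot)=\pi$. For a kernel $R$ and a measure $\xi$ on $\Y^2$, set
\[
(\pi\otimes R)(dx,dy)=\pi(dx)R(x,dy),\qquad
(\xi R)(dx,dz)=\int\xi(dx,dy)R(y,dz).
\]
The total variation norm is $\|\xi\|=\sup_{|f|\le1}|\xi(f)|$, and $\|\cdot\|_2$
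is the norm of $L^2(\pp j)$ for the relevant $j$.

The \emph{density} of a finite nonnegative measure on $\Y^2$ is the derivative
of its absolutely continuous part with respect to $\pp2$, set equal to $+\infty$
on a $\pp2$-null set that carries the singular part.

For a function or a measure on $\Y^j$, $\Sym$ denotes the average over all
permutations of the coordinates. The operator $\Pi_i$ integrates the $i$-th
variable of a function against $\pi$. On measures, it replaces the $i$-th
coordinate by an independent one of law $\pi$.

\section{Main Results}

We work under two assumptions.
\begin{itemize}
\item[\textbf{A1}] $\lim_k\|\mu P^k-\pi\|=0$ for every probability measure $\mu$.
\item[\textbf{A2}] There is a set $A\in\mathcal Y$ with $0<\pi(A)<1$.
\end{itemize}
Assumption A1 holds for all aperiodic positive Harris chains, and in particular
under the ergodicity assumption of \citet{fort}. Assumption A2 only excludes a
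trivial case. The object of study is the worst-case error
\[
\Err_\mu(n,m)=\sup_h\Big(\E_\mu\big[(U_{n,m}(h)-\pp m h)^2\big]\Big)^{1/2}.
\]
Here and below, $\sup_h$ runs over the symmetric measurable $h:\Y^m\to[-1,1]$.

For $\eps\in(0,1]$, introduce the geometric weights and the resolvent
\[
g_\eps(k)=\eps(1-\eps)^{k-1}\quad(k\ge1),\qquad
R_\eps=\sum_{k\ge1}g_\eps(k)P^k .
\]
Let $\nu_\eps=\pi\otimes R_\eps$, let $r_\eps$ be the density of $\nu_\eps$, and put
\begin{equation}\label{eq:chi}
\chi(n,m)=\int (r_{m/n}\wedge m)\,d\nu_{m/n}-1 .
\end{equation}
Without the truncation at $m$, this would be the chi-square divergence between
$\nu_{m/n}$ and $\pp2$. The next theorem is the main result. It is proved in
Sections~\ref{sec:direct} and~\ref{sec:converse}.

\begin{theo}\label{th:main}
Assume \textbf{A1}--\textbf{A2}. Let $\mu$ be any initial distribution and let
$3\le m=m_n\le n$. As $n\to\infty$, the following are equivalent:
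\begin{enumerate}[(i)]
\item $\Err_\mu(n,m)\to0$;
\item $m/n\to0$ and $\sup_h|\E_\mu U_{n,m}(h)-\pp m h|\to0$;
\item $m/n\to0$ and $\chi(n,m)\to0$.
\end{enumerate}
\end{theo}

\begin{rem}
Statement (i) concerns all bounded symmetric functions of $m$ variables, whereas
(iii) involves the law of a single pair. The equivalence of (i) and (ii) shows
that, when $m=o(n)$, a uniformly vanishing bias forces a uniformly vanishing
variance, however slowly the chain mixes.
\end{rem}

Recall that $P$ is uniformly ergodic if
$\sup_x\|P^k(x,\cdot)-\pi\|=O(\varrho^k)$ for some $\varrho\in(0,1)$. In this
case the criterion can be read from one step of the chain, and above the
threshold the failure is complete. Let $p$ be the density of $\pi\otimes P$ and
define
\[
m_\star(n)=\frac{n}{\sqrt{\E_\pi[p(Y_0,Y_1)\wedge n]}} .
\]
The following corollary is proved in Section~\ref{sec:uniform}.

\begin{coro}\label{co:uniform}
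Assume \textbf{A2} and that $P$ is uniformly ergodic. Let $\mu$ and $m=m_n$ be
as in Theorem~\ref{th:main}.
\begin{enumerate}[(a)]
\item $\Err_\mu(n,m)\to0$ if and only if $m/m_\star(n)\to0$.
\item If $m/m_\star(n)\to\infty$, there are symmetric kernels
$h_n:\Y^m\to\{0,1\}$ such that $\pp m h_n\to0$ while $U_{n,m}(h_n)\to1$ in
$\PP_\mu$-probability.
\end{enumerate}
\end{coro}

We give three illustrations. A sequence $a_n$ is called a \emph{critical degree}
if (i) is equivalent to $m=o(a_n)$.
\begin{enumerate}
\item \emph{(Random walks on the circle)} Let $\Y=\mathbb R/\mathbb Z$, and let
the increments have density $f(u)=1-\varrho+\varrho(1-\alpha)u^{-\alpha}$ on
$(0,1)$, where $\alpha,\varrho\in(0,1)$. Then
$\|P^k(x,\cdot)-\pi\|\le2\varrho^k$ whatever $\alpha$ is. Evaluating
$\int f\,(f\wedge n)$ gives the critical degrees
\[
n\quad(\alpha<\tfrac12),\qquad \frac n{\sqrt{\log n}}\quad(\alpha=\tfrac12),
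\qquad n^{1/(2\alpha)}\quad(\alpha>\tfrac12).
\]

\item \emph{(Metropolis--Hastings chains)} Suppose that A1--A2 hold, that
$\sum_k\|\pi\otimes P^k-\pp2\|<\infty$, and that $\pi\otimes P$ has a singular
part. This covers every geometrically ergodic Metropolis--Hastings chain on
$\mathbb R^d$ with a target density and a positive rejection rate. Both
$\|\nu_\eps-\pp2\|$ and the singular mass of $\nu_\eps$ are of order $\eps$. By
\eqref{eq:chiJ} below, $\chi(n,m)$ is of order $m^2/n$, and the critical degree
is $\sqrt n$.

\item \emph{(Chains with long holding times)} On $\Y=\{1,2,\dots\}$, let
$\pi(x)\propto x^{-a}$ and $0<b<a-1$. From $x$ the chain holds with probability
$x^b/(1+x^b)$. Otherwise it restarts from the law proportional to
$\pi(y)/(1+y^b)$. By the lack of memory of $g_\eps$ and by stationarity,
\[
r_\eps(x,y)=\frac{\sigma(x)}{\pi(x)}\one_{\{x=y\}}
+\frac{(1-\sigma(x))(1-\sigma(y))}{1-\pi(\sigma)},\qquad
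\sigma(x)=\frac{\eps x^b}{1+\eps x^b}.
\]
The second term tends to $1$ boundedly as $\eps=m/n\to0$. Hence $\chi(n,m)\to0$
if and only if $\sum_x\sigma(x)\min\{\sigma(x),m\pi(x)\}\to0$. Splitting the sum
at $x_0=n^{1/(a+b)}$ turns this into $\eps^2x_0^{2b+1}\to0$. The critical degree
is thus $n^{(2a-1)/(2a+2b)}$, while $m_\star(n)$ is of order $n^{(2a-1)/(2a)}$.
So the resolvent cannot be replaced by one step of the chain in general.
\end{enumerate}

\section{Proof of Theorem~\ref{th:main}: the direct part}\label{sec:direct}

Unless stated otherwise, the chain is stationary, and $C$, $c$ are positive
absolute constants whose values may change. For $L\ge1$ and a finite signed
measure $\xi$ on $\Y^2$, let
\[
\|\xi\|_{(L)}=\inf\big\{\|a\|_2+L\|B\| : \xi=a\,\pp2+B\big\}.
\]
This norm is a $K$-functional in the sense of interpolation theory
\citep{bergh}. For $L\le L'$,
\begin{equation}\label{eq:norm}
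\|\xi\|\le\|\xi\|_{(L)}\le L\|\xi\|,\qquad
\|\xi\|_{(L)}\le\|\xi\|_{(L')}\le (L'/L)\|\xi\|_{(L)} .
\end{equation}
Multiplying a decomposition by a function bounded by one shows that
$|\xi|\le|\xi'|$ implies $\|\xi\|_{(L)}\le\|\xi'\|_{(L)}$. If $R$ is a Markov
kernel with $\pi R=\pi$, then $\|\xi R\|_{(L)}\le\|\xi\|_{(L)}$, because $R$
contracts both terms of a decomposition.

\begin{lemma}\label{le:trunc}
Let $\Gamma$ be a finite nonnegative measure on $\Y^2$ with density $\gamma$. If
$\|\Gamma\|_{(L)}\le\delta$, then $\int(\gamma\wedge\delta L)\,d\Gamma\le\delta^2$.
Moreover, along any sequence of pairs $(\Gamma,L)$, $\|\Gamma\|_{(L)}\to0$ if and
only if $J=\int(\gamma\wedge L)\,d\Gamma\to0$.
\end{lemma}

\begin{proof}
Let $I=\int(\gamma\wedge\delta L)\,d\Gamma$, so that
$\|\gamma\wedge\delta L\|_2^2\le I$. Any decomposition of $\Gamma$ gives
$I\le\sqrt I\,\|a\|_2+\delta L\|B\|$. If $\sqrt I>\delta$, this implies
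$\sqrt I\le\|\Gamma\|_{(L)}\le\delta$, a contradiction. For $0<\delta\le1$ we
deduce $J\le I/\delta\le\delta$. Conversely, splitting $\Gamma$ according to
whether $\gamma\le L$ gives $\|\Gamma\|_{(L)}\le\sqrt J+J$.
\end{proof}

Set $D_k=\pi\otimes P^k-\pp2$ and $\beta(k)=\|D_k\|$. By A1, $\beta(k)$ decreases
to $0$. For a probability $w$ on $\{1,2,\dots\}$, write
\[
D[w]=\sum_kw(k)D_k,\qquad\Gamma[w]=\sum_kw(k)|D_k|,\qquad
\beta[w]=\sum_kw(k)\beta(k).
\]
Then $\beta[g_\eps]\to0$ as $\eps\to0$. Finally, let
$\kappa(n,m)=\|D[g_{m/n}]\|_{(m)}$.

\begin{lemma}\label{le:compare}
For any $w$, any $L\ge1$ and any $\eps,\eps'\in(0,1]$,
\begin{align}
&\|D[w]\|_{(L)}\le\|\Gamma[w]\|_{(L)}\le\|D[w]\|_{(L)}+\sqrt{2\beta[w]},
\label{eq:abs}\\
&\|D[g_{\eps'}]\|_{(L)}\le\max(1,2\eps'/\eps-1)\,\|D[g_\eps]\|_{(L)} .
\label{eq:res}
\end{align}
If $3\le m=m_n\le n$, then $\kappa(n,m)\to0$ if and only if $\chi(n,m)\to0$.
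\end{lemma}

\begin{proof}
We have $|D_k|=D_k+2D_k^-$, where $D_k^-\le\pp2$ has mass $\beta(k)/2$. Thus
$\sum_kw(k)D_k^-$ has a density with values in $[0,1]$ and mean $\beta[w]/2$,
which proves \eqref{eq:abs}. With $t=\eps'/\eps$, the resolvent identity
$R_{\eps'}=tR_\eps+(1-t)R_\eps R_{\eps'}$ gives
$D[g_{\eps'}]=tD[g_\eps]+(1-t)D[g_\eps]R_{\eps'}$, and \eqref{eq:res} follows.

Let $r=r_{m/n}$, and let $s=1-\int r\,d\pp2$ be the singular mass of
$\nu_{m/n}$. With $J$ as in Lemma~\ref{le:trunc} for $\Gamma=|D[g_{m/n}]|$ and
$L=m$,
\begin{equation}\label{eq:chiJ}
\begin{aligned}
\chi(n,m)&=\int\{r(r\wedge m)-2r+1\}\,d\pp2+(m-2)s,\\
J&=\int\min\{(r-1)^2,m|r-1|\}\,d\pp2+ms .
\end{aligned}
\end{equation}
The integrands agree for $r\le m$. For $r>m$,
\[
mr/3\le(m-2)r+1\le(m-1)(r-1)\le\min\{(r-1)^2,m(r-1)\}\le mr .
\]
So $J/3\le\chi(n,m)\le J$, and Lemma~\ref{le:trunc} gives the last assertion.
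\end{proof}

Let $\Lambda_{n,m}$ be the law of $(Y_{I_1},\dots,Y_{I_m})$, where the indices
are drawn without replacement from $\{1,\dots,n\}$, independently of the
stationary chain. The quantity
\[
d(n,m)=\|\Lambda_{n,m}-\pp m\|=\sup_h|\E_\pi U_{n,m}(h)-\pp m h|
\]
is non-decreasing in $m$. Define the probability
$w_{n,m}(k)=\binom{n-k}{m-1}/\binom nm$, $1\le k\le n-m+1$. The first estimate
in the next proposition gives the direct part of the theorem. The second is
needed for the converse.

\begin{prop}\label{pr:expansion}
There is an absolute constant $\delta_0>0$ with the following property. Let
$8\le m\le n/2$, $\eps=m/n$ and $\Gamma=4\Gamma[g_{\eps/2}]$, and let $\gamma$ be
the density of $\Gamma$. If $0<\delta\le\delta_0$ and
$\|\Gamma\|_{(m)}\le\delta$, then $d(n,m)\le C\delta$ and
\begin{multline}\label{eq:expansion}
\big\|\Lambda_{n,m}-\pp m-(m-2)\Sym\big(D[w_{n,m}]\otimes\pp{(m-2)}\big)\big\|\\
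\le C\big\{\delta^{3/2}+\beta[g_\eps]+m\,\Gamma(\gamma>\delta m/8)\big\}.
\end{multline}
\end{prop}

Until the end of its proof, the hypotheses of this proposition are in force,
with $\delta_0\le1/64$, and $g=g_\eps$. We sample the chain at times with
geometric gaps, keep track of the elapsed time, and condition on it at the end.

Let $0=t_0<t_1<\cdots$ have i.i.d.\ increments of law $g$, independent of the
chain, and put $Z_j=Y_{t_j}$. The characteristic function of $g$ has squared
modulus $\eps^2/\{\eps^2+4(1-\eps)\sin^2(\theta/2)\}$. Fourier inversion gives
\begin{equation}\label{eq:llt}
\max_s\PP(t_j=s)\le C\eps/\sqrt j
\end{equation}
for $j\ge2$, and this is trivial for $j=1$. From $1-\eps\le(1-\eps/2)^2$ and
$(2+x)e^{-x/2}\le2$ we also get
\begin{equation}\label{eq:weights}
(1+\eps k)\,g(k)\le4g_{\eps/2}(k).
\end{equation}

Let $\M_j$ be the space of finite signed measures on $\Y^j\times\mathbb Z$ that
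are symmetric in the first $j$ coordinates. For $\xi\in\M_j$ and
$\xi'\in\M_{j'}$, define $\xi\xi'\in\M_{j+j'}$ from $\xi\otimes\xi'$ by adding
the two integer coordinates and symmetrizing the others. This product is
commutative and associative. With
$\|\xi\|_\loc=\sup_s\|\xi(\cdot\times\{s\})\|$, it satisfies
\[
\|\xi\xi'\|\le\|\xi\|\,\|\xi'\|,\qquad
\|\xi\xi'\|_\loc\le\|\xi\|\,\|\xi'\|_\loc .
\]
Let $Q_j\in\M_j$ be the symmetrized law of $(Z_1,\dots,Z_j,t_j)$, so that $Q_0$
is the unit. Put $\omega=Q_1=\pi\otimes g$ and $W=Q_2-\omega^2$. Multiplication
by $\omega^L$ hides a configuration among $L$ independent points.

As in \citet{fort}, we compare the chain with a copy in which one observation is
replaced by an independent draw from $\pi$. The next lemma bounds the cost of
this replacement when the observations are hidden.

\begin{lemma}\label{le:step}
For integers $1\le L\le m$ and $j\ge2$, let
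$\eta_L=L\,\Gamma(\gamma>\delta L)$. Then $\eta_L\le\delta$, and
\[
\|W\omega^L\|\le\frac{C\delta}L,\qquad
\|(Q_j-\omega Q_{j-1}-WQ_{j-2})\,\omega^L\|\le\frac{C(\delta^{3/2}+\eta_L)}L .
\]
\end{lemma}

\begin{proof}
\emph{Truncation.} For $i\ge1$, let $\Omega_i=\{\gamma\le\delta L/i\}$ and
$a_i=\gamma\one_{\Omega_i}$. The level decreases with $i$ in order to offset a
factorial produced by symmetrization. The first marginal of $\Gamma$ is at most
$8\pi$. Together with Lemma~\ref{le:trunc}, this gives
\begin{equation}\label{eq:a}
\|a_i\|_2\le\delta,\qquad
\int a_i(x,y)^2\pi(dy)\le\frac{8\delta L}i\quad\text{a.e.},\qquad
\Gamma(\Omega_i^c)\le\frac{i\delta}L .
\end{equation}
In particular $\eta_L\le\delta$. Write $P^k=\Pi+A_{i,k}+B_{i,k}$, where $A_{i,k}$
and $B_{i,k}$ are the restrictions of $P^k-\Pi$ to $\Omega_i$ and to
$\Omega_i^c$. By \eqref{eq:weights}, $\pi\otimes A_{i,k}=u_{i,k}\pp2$ for
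functions $u_{i,k}$ such that
\begin{equation}\label{eq:u}
\sum_k(1+\eps k)\,g(k)\,|u_{i,k}|\le a_i .
\end{equation}
The function $v_i(x)=\sum_kg(k)\|B_{i,k}(x,\cdot)\|$ is bounded by $2$ and has
mean at most $\Gamma(\Omega_i^c)$. Hence $\|v_i\|_2^2\le2i\delta/L$.

\emph{Expansion.} Consider words $K_1\cdots K_{q-1}$ whose $i$-th letter is $P$,
$\Pi$, $A_i$ or $B_i$. Let $K_{i,k}$ be $P^k$, $\Pi$, $A_{i,k}$ or $B_{i,k}$
accordingly. With $\mathsf e_s$ the unit mass at $s\in\mathbb Z$, define
$[K_1\cdots K_{q-1}]\in\M_q$ as
\[
\sum_{k_0,\dots,k_{q-1}}\prod_{i=0}^{q-1}g(k_i)\,
\Sym(I-\Pi_1)\big(\pi\otimes K_{1,k_1}\otimes\dots\otimes K_{q-1,k_{q-1}}\big)
\otimes\mathsf e_{k_0+\dots+k_{q-1}} .
\]
Then $Q_j-\omega Q_{j-1}=[P\cdots P]$, with $j-1$ letters. Substitute
$\Pi+A_i+B_i$ for the $i$-th letter, from left to right, and stop at the first
$\Pi$ or $B_i$. A word that starts with $\Pi$ contributes zero, and a later
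$\Pi$ starts an independent stationary chain. Therefore
\begin{equation}\label{eq:words}
Q_j-\omega Q_{j-1}=\sum_{q=2}^jF_qQ_{j-q}+\sum_{q=1}^{j-1}G_{q,j},
\qquad W=F_2+G_{1,2},
\end{equation}
where $F_q=[A_1\cdots A_{q-1}]$ and
$G_{q,j}=[A_1\cdots A_{q-1}B_qP\cdots P]\in\M_j$.

\emph{The time coordinate.} Let $\sigma=\sqrt{L+1}/\eps$, and let $\HH$ be the
Hilbert space of functions on $\mathbb Z$ with norm
\[
\|u\|_\HH^2=\sigma\sum_s\{1+\sigma^{-2}(s-\E t_{L+1})^2\}\,u(s)^2 .
\]
The Cauchy--Schwarz inequality gives $\sum_s|u(s)|\le C\|u\|_\HH$. Let $\ell_k$
be the mass function of $k+t_{L+1}$. By \eqref{eq:llt} and
$\Var t_{L+1}\le\sigma^2$, we have $\|\ell_k\|_\HH\le C(1+\eps k)$. For $q\ge2$,
define $f_q:\Y^q\to\HH$ by
\[
f_q(x_1,\dots,x_q)=\sum_{k_1,\dots,k_{q-1}}\ell_{k_1+\dots+k_{q-1}}
\prod_{i=1}^{q-1}g(k_i)\,u_{i,k_i}(x_i,x_{i+1}).
\]
By \eqref{eq:u}, $\|f_q\|_\HH\le C\prod_{i<q}a_i(x_i,x_{i+1})$, with $C$
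independent of $q$. Viewing $f_q$ as a function of $q+L$ variables,
$F_q\omega^L=\{\Sym(I-\Pi_1)f_q\}\,\pp{(q+L)}$.

\emph{Hoeffding's decomposition.} An $\HH$-valued square integrable function $f$
of $q$ variables is the sum, over $S\subset\{1,\dots,q\}$, of the functions
$f_S=\prod_{i\in S}(I-\Pi_i)\prod_{i\notin S}\Pi_if$. The symmetrization of $f_S$
in $q+L$ variables is an average of $\binom{q+L}{|S|}$ orthogonal terms, each of
norm at most $\|f_S\|_2$. Hence
\begin{equation}\label{eq:sym}
\|\Sym f_S\|_2\le\sqrt{|S|!}\;L^{-|S|/2}\,\Big\|\prod_{i\notin S}\Pi_if\Big\|_2 .
\end{equation}
Let $\alpha_S$ be the integral of $\prod_{i<q}a_i(x_i,x_{i+1})$ over the
variables outside $S$, and set
\[
\Sigma_q=\sum_{\{1,q\}\subset S\subset\{1,\dots,q\}}
\sqrt{|S|!}\;L^{-|S|/2}\,\|\alpha_S\|_2 .
\]
For $S=\{1=s_1<\dots<s_k=q\}$, we have
$\alpha_S=\prod_{l<k}c_l(x_{s_l},x_{s_{l+1}})$, where $c_l$ is the kernel of the
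product of the integral operators $a_{s_l},\dots,a_{s_{l+1}-1}$. By \eqref{eq:a}
and $s_l\ge l$,
\[
\|c_1\|_2\le\delta^{s_2-1},\qquad
\int c_l(x,y)^2\pi(dy)\le\frac{8\delta L}l\,\delta^{2(s_{l+1}-s_l-1)} .
\]
Integrating $\alpha_S^2$ from the last variable backwards, we obtain
\[
\|\alpha_S\|_2\le\delta^{q-k+1}(8\delta L)^{(k-2)/2}\big/\sqrt{(k-1)!}\,.
\]
There are $\binom{q-2}{k-2}$ such sets of size $k$, so
\begin{equation}\label{eq:Sigma}
\Sigma_q\le\frac{\delta\sqrt q}L\,\big(\delta+\sqrt{8\delta}\big)^{q-2}
\le\frac{\delta\sqrt q}L\,\big(4\sqrt\delta\big)^{q-2}.
\end{equation}

\emph{The terms of \eqref{eq:words}.} First,
$\|G_{1,j}\|\le2\pi(v_1)\le z_1:=2\eta_L/L$. For $q\ge2$, disintegrate
$G_{q,j}\omega^L$ with respect to $x_q=x$ as $\int\pi(dx)\,\xi_x\xi'_x$. Here
\[
\xi_x=\{\Sym(I-\Pi_1)f_q(\cdot,x)\}\,\pp{(q-1+L)},
\]
while $\xi'_x$ describes $x_q,\dots,x_j$ and has norm at most $v_q(x)$. Apply
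\eqref{eq:sym} in the variables $x_1,\dots,x_{q-1}$, where only the sets
containing $1$ contribute. The Cauchy--Schwarz inequality in $x$ then gives
\[
\|G_{q,j}\omega^L\|\le C\sqrt L\,\Sigma_q\|v_q\|_2
\le z_q:=C\sqrt{q\delta}\;\Sigma_q .
\]
To bound $F_q\omega^L$, write $f_q=(I-\Pi_q)f_q+\Pi_qf_q$. By \eqref{eq:sym}, the
first part contributes at most $C\Sigma_q$. In the second part, the last kernel
$A_{q-1,k}(x,dy)$ is replaced by
\[
A_{q-1,k}(x,\Y)\,\pi(dy)=-B_{q-1,k}(x,\Y)\,\pi(dy),
\]
so the argument used for $G_{q-1,q}$ applies. Thus
$\|F_q\omega^L\|\le C\Sigma_q+z_{q-1}$.

By \eqref{eq:words}, the two norms in the lemma are at most $C\Sigma_2+2z_1$ and
$2z_1+C\sum_{q\ge3}\Sigma_q+2\sum_{q\ge2}z_q$ respectively. Since
$4\sqrt\delta\le1/2$, the result follows from \eqref{eq:Sigma}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:expansion}]
Let $\Delta_j=Q_j-\omega^j=\sum_{i=2}^j(Q_i-\omega Q_{i-1})\omega^{j-i}$.
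Lemma~\ref{le:step} gives $\|\Delta_j\omega^L\|\le C\delta j/L$. For
$2\le M\le m$, put $j=\lfloor M/2\rfloor$ and $j'=M-j$. Then
\begin{equation}\label{eq:halves}
\Delta_M=(Q_M-Q_jQ_{j'})+\Delta_j\omega^{j'}+\Delta_{j'}\omega^j+\Delta_j\Delta_{j'} .
\end{equation}
Given the sampling times, making the two halves independent costs at most
$\beta(t_{j+1}-t_j)$ in total variation. Hence, using \eqref{eq:llt},
\begin{equation}\label{eq:cut}
\|Q_M-Q_jQ_{j'}\|\le\beta[g]\le\delta,\qquad
\|Q_M-Q_jQ_{j'}\|_\loc\le C\beta[g]\,\eps/\sqrt M .
\end{equation}
It follows that $\|\Delta_M\|\le C_1\delta+\|\Delta_j\|\,\|\Delta_{j'}\|$ for an
absolute constant $C_1$. Choose $\delta_0\le1/(4C_1)$. Since
$\Delta_0=\Delta_1=0$, induction gives $\|\Delta_M\|\le2C_1\delta$ for all
$M\le m$. The last three terms of \eqref{eq:halves} add up to
$\Delta_jQ_{j'}+\Delta_{j'}\omega^j$, so \eqref{eq:llt} and \eqref{eq:cut} now yield
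\begin{equation}\label{eq:local1}
\|\Delta_M\|_\loc\le C\delta\eps/\sqrt M .
\end{equation}

Next take $M=m$ and $L=\lfloor m/4\rfloor$, so that $L$, $j-L$ and $j'-L$ are at
least $m/8$. We have
\[
\Delta_j-(j-1)W\omega^{j-2}
=\sum_{i=2}^j\big\{(Q_i-\omega Q_{i-1}-WQ_{i-2})+W\Delta_{i-2}\big\}\omega^{j-i}.
\]
By Lemma~\ref{le:step}, the product of this measure with $\omega^L$ has norm at
most $C(\delta^{3/2}+\eta_L)$. Multiply further by $\omega^{j'-L}$ and use
\eqref{eq:llt}. Then do the same with $j$ and $j'$ exchanged. By
\eqref{eq:local1}, $\|\Delta_j\Delta_{j'}\|_\loc\le C\delta^2\eps/\sqrt m$.
Inserting these bounds in \eqref{eq:halves},
\begin{equation}\label{eq:local2}
\|\Delta_m-(m-2)W\omega^{m-2}\|_\loc
\le C(\delta^{3/2}+\eta_L+\beta[g])\,\eps/\sqrt m .
\end{equation}

Finally, since $\eps=m/n$, Stirling's formula gives
\[
\PP(t_{m+1}=n+1)=\binom nm\eps^{m+1}(1-\eps)^{n-m}\ge c\,\eps/\sqrt m .
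\]
Given this event, $\{t_1,\dots,t_m\}$ is a uniform $m$-subset of
$\{1,\dots,n\}$, and each gap has law $w_{n,m}$. Regard $g$ as an element of
$\M_0$, and consider the linear map
\[
\xi\longmapsto(\xi g)(\cdot\times\{n+1\})\big/\PP(t_{m+1}=n+1).
\]
It sends $Q_m$, $\omega^m$ and $W\omega^{m-2}$ to $\Lambda_{n,m}$, $\pp m$ and
$\Sym(D[w_{n,m}]\otimes\pp{(m-2)})$ respectively. The image of $\xi$ has norm at
most $C\sqrt m\,\|\xi\|_\loc/\eps$. The proposition follows from
\eqref{eq:local1} and \eqref{eq:local2}.
\end{proof}

\begin{proof}[Proof of (iii)$\Rightarrow$(i)]
We first note that $\mu$ plays no role when $m/n\to0$. For $|h|\le1$, the
U-statistics of $(Y_1,\dots,Y_n)$ and of $(Y_{k+1},\dots,Y_{k+n})$ differ by at
most $2km/n$. Therefore
\begin{equation}\label{eq:start}
\begin{aligned}
|\Err_\mu(n,m)-\Err_\pi(n,m)|&\le2km/n+2\|\mu P^k-\pi\|^{1/2},\\
\Big|\sup_h|\E_\mu U_{n,m}(h)-\pp mh|-d(n,m)\Big|&\le2km/n+\|\mu P^k-\pi\| .
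\end{aligned}
\end{equation}
Letting $n$ and then $k$ tend to infinity shows that both left-hand sides vanish.

Assume (iii). By Lemma~\ref{le:compare} and \eqref{eq:norm},
$\|\Gamma[g_{2m/n}]\|_{(4m)}\to0$. Proposition~\ref{pr:expansion}, applied with
degree $4m$, gives $d(n,2m)\le d(n,4m)\to0$.

Let $h_0=h-\pp mh$, and let $S,S'$ be independent uniform $m$-subsets of
$\{1,\dots,n\}$. With $Y_S=(Y_i)_{i\in S}$, we have
$\E_\pi[U_{n,m}(h_0)^2]=\E[h_0(Y_S)h_0(Y_{S'})]$. Given $|S\cup S'|=q$, this
expectation is the integral of $h_0(y_1,\dots,y_m)h_0(y_{q-m+1},\dots,y_q)$
against $\Lambda_{n,q}$. It is thus within $4d(n,2m)$ of its value for i.i.d.\
data. By \eqref{eq:hoeffding},
\[
\Err_\pi(n,m)^2\le m/n+4d(n,2m)\to0 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:main}: the converse part}\label{sec:converse}

The first-order term in \eqref{eq:expansion} need not dominate the remainder,
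because the chain may stay for a long time in a very rare set. The following
lemma rules this out when $d(n,m)\to0$.

\begin{lemma}\label{le:rare}
Assume \textbf{A1}, and suppose that $m\to\infty$, $m/n\to0$ and $d(n,m)\to0$.
Let $\nu=\nu_{m/(2n)}$ and $r=r_{m/(2n)}$. Then $m\,\nu(r>\theta m)\to0$ for
every $\theta>0$.
\end{lemma}

\begin{proof}
If not, there is $\theta\in(0,1)$ such that $\nu(r>\theta m)\ge\theta/m$ along a
subsequence. In this proof $C$ may depend on $\theta$. Let $\phi$ be the multiple
of $\one_{\{r>\theta m\}}$ for which $\nu(\phi)=\theta/m$. Then
\begin{equation}\label{eq:phi}
0\le\phi\le1,\qquad\lambda:=\frac{m^2}4\pp2(\phi)\le\frac14,\qquad
\Pi_1\phi,\ \Pi_2\phi\le\frac1{\theta m}\quad\text{a.e.}
\end{equation}
Define $t_j$ and $Z_j$ as before, now with gaps of law $g_{\eps'}$, where
$\eps'=m/(2n)$. Each positive integer is then sampled independently with
probability $\eps'$. Let $\Xi$ be the point measure of the sample
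$\{Z_j:t_j\le n\}$, and let $\Xi'$ be an independent copy. A superscript $0$
indicates the same object for an i.i.d.\ sequence of law $\pi$. The sample size
exceeds $m$ with probability $o(1)$, and $d(n,\cdot)$ is monotone. Hence the laws
of $\Xi$ and $\Xi^0$ are at distance $o(1)$.

The statistic $N=\sum_{i\ne j,\ t_i,t_j\le n}\phi(Z_i,Z_j)$ is a function of
$\Xi$, and $\E N^0\le\lambda$. So, for each fixed $K$,
\begin{equation}\label{eq:Nupper}
\E(N\wedge K)\le\lambda+o(1).
\end{equation}
We shall show that distant pairs contribute almost $\lambda$, and consecutive
pairs a further $\theta/2$.

To handle the truncation, let $X\ge0$ be a function of $(\Xi,\Xi')$ such that
$\E X=\E X^0$ and $\E[(X^0)^2]\le C$. Then
\begin{equation}\label{eq:ui}
\E(X-K)_+=\E X^0-\E(X\wedge K)\le\E(X^0-K)_++o(1)\le C/K+o(1).
\end{equation}

\emph{Distant pairs.} Fix an integer $M\ge2$, and cut $\{1,\dots,n\}$ into $M$
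intervals of length $n/M+O(1)$. Let $\Xi_a$ and $\Xi'_a$ be the parts of $\Xi$
and $\Xi'$ sampled in the $a$-th interval. For $a\ne b$, set
\[
N_{ab}=\iint\phi\,d\Xi_a\,d\Xi_b,\qquad N'_{ab}=\iint\phi\,d\Xi_a\,d\Xi'_b .
\]
The waiting time from the end of the earlier interval to the next sampling time
has law $g_{\eps'}$. Hence the laws of $N_{ab}$ and $N'_{ab}$ are within
$\beta[g_{\eps'}]=o(1)$ of each other. Moreover $\E N'_{ab}=\lambda/M^2+o(1)$,
and $N'_{ab}\le X:=\iint\phi\,d\Xi\,d\Xi'$. We have $\E X=\E X^0=\lambda$, and by
\eqref{eq:phi},
\[
\E[(X^0)^2]\le\lambda^2+m^3\big(\|\Pi_1\phi\|_2^2+\|\Pi_2\phi\|_2^2\big)
+m^2\|\phi\|_2^2\le C .
\]
Thus \eqref{eq:ui} gives
\begin{equation}\label{eq:far}
\E(N_{ab}\wedge K)\ge\lambda/M^2-C/K-o(1).
\end{equation}

\emph{Consecutive pairs.} Let $N_*=\sum_{j\ge1,\ t_j\le n}\phi(Z_j,Z_{j+1})$. In
the filtration generated by the pairs $(t_j,Z_j)$, its compensator is
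$X=\int\psi\,d\Xi$, where $\psi(x)=\int R_{\eps'}(x,dy)\phi(x,y)\in[0,1]$.
Therefore
\[
\E N_*=\E X=\E X^0=\theta/2,\qquad\E[(N_*-X)^2]\le\theta/2,\qquad\E[(X^0)^2]\le1 .
\]
Since $(N_*-K)_+\le(X-K/2)_++(|N_*-X|-K/2)_+$, \eqref{eq:ui} gives
\begin{equation}\label{eq:near}
\E(N_*\wedge K)\ge\theta/2-C/K-o(1).
\end{equation}
Let $N_\partial$ be the sum of the terms of $N_*$ for which $t_{j+1}$ is not in
the interval containing $t_j$. A gap of length $k$ can straddle a given endpoint
in at most $k$ ways. By the Cauchy--Schwarz inequality,
\[
\E N_\partial\le M\sum_k\eps'k\,g_{\eps'}(k)\,(\pi\otimes P^k)(\phi)
\le M\sqrt{2\nu(\phi)}\to0 .
\]

We have $N\ge\sum_{a\ne b}N_{ab}+N_*-N_\partial$, and hence
\[
N\wedge(M^2K)\ge\sum_{a\ne b}(N_{ab}\wedge K)+(N_*\wedge K)-N_\partial .
\]
Taking expectations and using \eqref{eq:Nupper}, \eqref{eq:far} and
\eqref{eq:near}, we obtain $\theta/2\le1/(4M)+CM^2/K$. This is false when $M$,
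and then $K$, are chosen large.
\end{proof}

\begin{proof}[Proof of (ii)$\Rightarrow$(iii)]
By \eqref{eq:start}, $d(n,m)\to0$. By Lemma~\ref{le:compare}, it is enough to
prove that $\kappa(n,m)\to0$. Suppose not. Then $\kappa(n,m)\ge\kappa_0$ along a
subsequence, where $\kappa_0>0$ may be taken as small as we wish.

Replace $m$ by the least integer with $\kappa(n,m)\ge\kappa_0$. This preserves
$d(n,m)\to0$ and $\eps=m/n\to0$. For a fixed degree,
$\kappa(n,m)\le m\beta[g_{m/n}]\to0$, so the new $m$ tends to infinity. By
\eqref{eq:norm} and \eqref{eq:res}, $\kappa(n,m)\le6\kappa(n,m-1)$. Thus
\[
\kappa_0\le\kappa(n,m)\le6\kappa_0 .
\]

\emph{The remainder.} By \eqref{eq:abs} and \eqref{eq:res},
Proposition~\ref{pr:expansion} applies for large $n$ with $\delta=25\kappa_0$,
provided this is at most $\delta_0$. With $\nu$ and $r$ as in
Lemma~\ref{le:rare}, we have $\Gamma\le4(\nu+\pp2)$. So, for large $n$,
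\[
m\,\Gamma(\gamma>\delta m/8)\le8m\,\nu(r>\delta m/64)\to0 .
\]
The right-hand side of \eqref{eq:expansion} is therefore at most
$C\kappa_0^{3/2}+o(1)$.

\emph{The first-order term.} Let $w=w_{n,m}$. From $w(1)=\eps$ and
$w(k+1)/w(k)=1-(m-1)/(n-k)$, we get $w\le2g_{\eps/2}$, and also
$w(k)\ge g_{2\eps}(k)/2$ for $k\le n/2$. In particular $\beta[w]\to0$. The mass of
$g_{2\eps}$ beyond $n/2$ is at most $e^{1-m}$. Hence, by \eqref{eq:abs} and
\eqref{eq:res},
\begin{equation}\label{eq:Dlower}
\|D[w]\|_{(m)}\ge\tfrac12\|\Gamma[g_{2\eps}]\|_{(m)}-o(1)\ge\kappa_0/2-o(1).
\end{equation}
Let $\nu'=D[w]+\pp2\le2\nu$, and let $r'$ be its density. By Lemma~\ref{le:rare},
there is $\theta=\theta_n\to0$ with $\theta m\ge1$ and $m\,\nu'(r'>\theta m)\to0$.
Write
\[
D[w]=a\,\pp2+B,\qquad a=(r'-1)\one_{\{r'\le\theta m\}} .
\]
Then $0\le B\le\nu'$ and $m\|B\|\to0$, so \eqref{eq:Dlower} gives
$\|a\|_2\ge\kappa_0/2-o(1)$.

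The marginals of $D[w]$ vanish. Thus $\Pi_1a$ and $\Pi_2a$ are bounded by $1$ and
have $L^1$ norm $\|B\|$, so they tend to $0$ in $L^2$. The negative part $a_-$ is
bounded by $1$ and has mean at most $\beta[w]$, so it also tends to $0$ in $L^2$.
The canonical kernel $\varphi=\Sym(I-\Pi_1)(I-\Pi_2)a$ therefore satisfies
\begin{equation}\label{eq:varphi}
\|\varphi\|_2\ge\|\Sym a_+\|_2-o(1)\ge\tfrac12\|a_+\|_2-o(1)\ge\kappa_0/4-o(1).
\end{equation}
Since $(I-\Pi_1)(I-\Pi_2)$ leaves $D[w]$ unchanged, the first-order term in
\eqref{eq:expansion} is within $4m\|B\|=o(1)$ of the measure $T\pp m$, where
\[
T=(m-2)\binom m2^{-1}\sum_{i<j\le m}\varphi(x_i,x_j).
\]

We bound $\pp m(|T|)$ from below by the fourth moment method. By orthogonality,
$\pp m(T^2)\ge\|\varphi\|_2^2$ for $m\ge8$. We also have $|\varphi|\le4\theta m$
and $\Pi_2|\varphi|\le8$, whence $\Pi_2(\varphi^2)\le32\theta m$. In the expansion
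of $\pp m(T^4)$, only multigraphs with four edges and no vertex of degree one
contribute. They are of three kinds.
\begin{itemize}
\item On four vertices, a cycle or two double edges. There are $O(m^4)$ such
terms, each at most $\|\varphi\|_2^4$.
\item On three vertices, two adjacent double edges or a triangle with one edge
doubled. There are $O(m^3)$ such terms, each at most $32\theta m\|\varphi\|_2^2$.
\item On two vertices, a quadruple edge. There are $O(m^2)$ such terms, each at
most $(4\theta m)^2\|\varphi\|_2^2$.
\end{itemize}
Thus $\pp m(T^4)\le C(\|\varphi\|_2^4+\theta\|\varphi\|_2^2)$. By
\eqref{eq:varphi}, $\theta\le\|\varphi\|_2^2$ for large $n$, and H\"older's
inequality gives
\[
\pp m(|T|)\ge\pp m(T^2)^{3/2}\,\pp m(T^4)^{-1/2}\ge c\|\varphi\|_2 .
\]

Now \eqref{eq:expansion} shows that
$\liminf d(n,m)\ge c\kappa_0-C\kappa_0^{3/2}$ along the subsequence. The
constants are absolute, so this is positive for small $\kappa_0$. This
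contradicts $d(n,m)\to0$.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
Only $m/n\to0$ requires an argument. Suppose that $m/n\ge\theta>0$ along a
subsequence, and let the chain start from $\mu$. Take $A$ as in A2, and put
$v=\pi(A)(1-\pi(A))$. For a uniform $m$-subset $S$, let
$X=m^{-1/2}\sum_{i\in S}\{\one_A(Y_i)-\pi(A)\}$. Define $X'$ in the same way from
an independent subset $S'$ and the same path.

For a bounded continuous $f$, $\E[f(X)\mid Y_1,\dots,Y_n]$ is a U-statistic of
degree $m$ with a bounded kernel. By (i) and the central limit theorem, it
converges in $L^2$ to the integral of $f$ against $\mathcal N(0,v)$. Since $X$
and $X'$ are independent given the path, $(X,X')$ converges in law to
$\mathcal N(0,v)^{\otimes2}$. Hence $\liminf\E[(X-X')^2]\ge2v$.

On the other hand, let $\hat p=n^{-1}\sum_{i\le n}\one_A(Y_i)$. The
hypergeometric variance formula gives
\[
\E[(X-X')^2]=2\,\frac{n-m}{n-1}\,\E_\mu[\hat p(1-\hat p)].
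\]
By concavity and $\E_\mu\hat p\to\pi(A)$, the upper limit is at most
$2(1-\theta)v$, a contradiction.
\end{proof}

\section{Proof of Corollary~\ref{co:uniform}}\label{sec:uniform}

In this section the constants may depend on $P$. We need a version of
\eqref{eq:hoeffding} for the chain. It rests on the classical fact that
Dobrushin's coefficient dominates the contraction coefficient for variances
\citep[see][]{cohen}.

\begin{lemma}\label{le:var}
If $P$ is uniformly ergodic and $|h|\le1$, then $\Var_\mu U_{n,m}(h)\le Cm/n$.
\end{lemma}

\begin{proof}
For bounded $f$, the Cauchy--Schwarz inequality gives
\[
(P^kf(x)-P^kf(x'))^2\le C\varrho^k\{P^k(f^2)(x)+P^k(f^2)(x')\}.
\]
Centering $f$ and integrating, we get, for every probability $\lambda$,
\begin{equation}\label{eq:contract}
\Var_\lambda(P^kf)\le C\varrho^k\Var_{\lambda P^k}(f).
\end{equation}
Let $\mathcal F_j=\sigma(Y_1,\dots,Y_j)$, with $\mathcal F_0$ trivial, and let
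$\partial_j=\E_\mu[\,\cdot\mid\mathcal F_j]-\E_\mu[\,\cdot\mid\mathcal F_{j-1}]$.
Fix an $m$-subset $S$. For $j>\max S$ we have $\partial_jh(Y_S)=0$, and we set
$b_j(S)=0$. Otherwise, let $s<j\le t$, where $s$ and $t$ are consecutive elements
of $S\cup\{0\}$, and set $b_j(S)=\varrho^{(t-j)/2}$.

We can write $\E_\mu[h(Y_S)\mid\mathcal F_t]=f(Y_t)$ for an
$\mathcal F_s$-measurable function $f$, and then
$\E_\mu[h(Y_S)\mid\mathcal F_j]=P^{t-j}f(Y_j)$. Applying \eqref{eq:contract}
conditionally on $\mathcal F_s$,
\[
\E_\mu[(\partial_jh(Y_S))^2]
\le C\varrho^{t-j}\sum_{s<i\le t}\E_\mu[(\partial_ih(Y_S))^2].
\]
Hence $\sum_{j\le\max S}\E_\mu[(\partial_jh(Y_S))^2]/b_j(S)\le C$. For each $j$,
the average of $b_j(S)$ over $S$ is at most $Cm/n$. By the Cauchy--Schwarz
inequality,
\[
(\partial_jU_{n,m}(h))^2\le\frac{Cm}n\binom nm^{-1}
\sum_{S:\,\max S\ge j}\frac{(\partial_jh(Y_S))^2}{b_j(S)} .
\]
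It remains to take expectations and sum over $j$.
\end{proof}

\begin{proof}[Proof of (a)]
Let $\eps=m/n$. The map $\xi\mapsto\xi(P^k-\Pi)$ has norm at most $C\varrho^k$ in
total variation, and at most $2$ on $L^\infty(\pp2)$. By interpolation, its norm
on $L^2(\pp2)$ is at most $C\varrho^{k/2}$. Since $D_k=D_1(P^{k-1}-\Pi)$, we obtain
$\kappa(n,m)\le C\eps\|D_1\|_{(m)}$. Conversely, the identity
$\eps D_1=D[g_\eps]-(1-\eps)D[g_\eps]P$ gives $\eps\|D_1\|_{(m)}\le2\kappa(n,m)$.

So, when $\eps\to0$, we have $\kappa(n,m)\to0$ if and only if
$\|\eps\,\pi\otimes P\|_{(m)}\to0$. By Lemma~\ref{le:trunc}, this means that
\[
\eps\,\E_\pi[\eps p(Y_0,Y_1)\wedge m]=\big(m/m_\star(n)\big)^2\to0 .
\]
For $n\ge2$, the inequality $p(p\wedge n)\ge2p-1$ shows, as in \eqref{eq:chiJ},
that $\E_\pi[p(Y_0,Y_1)\wedge n]\ge1$. Thus $\sqrt n\le m_\star(n)\le n$, and
$m/m_\star(n)\to0$ already implies $\eps\to0$. Theorem~\ref{th:main} completes
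the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Let $m'=\lceil m_\star(n)\rceil$, so that $m'/m\to0$ and $m'/n\to0$. By (a) and
Theorem~\ref{th:main}, the worst-case bias at degree $m'$ cannot tend to $0$
along any subsequence. Hence there are $\theta>0$ and kernels $f_n$ of degree
$m'$, with $|f_n|\le1$, such that for large $n$
\[
\E_\mu U_{n,m'}(f_n)\ge\pp{m'}f_n+2\theta .
\]
Let $\bar f_n(y_1,\dots,y_m)$ be the average of $f_n$ over the $m'$-subsets of its
arguments, and let $h_n$ be the indicator of $\{\bar f_n>\pp{m'}f_n+\theta\}$. By
\eqref{eq:hoeffding} and Chebyshev's inequality, $\pp mh_n\to0$.

Let $S$ be a uniform $m$-subset of $\{1,\dots,n\}$, and let $S_1,\dots,S_q$ be
uniformly chosen disjoint $m'$-subsets of $S$, with $q=\lfloor m/m'\rfloor$. Then
$\bar f_n(Y_S)$ is the conditional expectation of $q^{-1}\sum_lf_n(Y_{S_l})$
given $S$ and the path.

The Kneser graph, which joins disjoint $m'$-subsets of $\{1,\dots,n\}$, has
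eigenvalues $(-1)^i\binom{n-m'-i}{m'-i}$, $0\le i\le m'$, where $i=0$ corresponds
to the constants \citep{lovasz}. So, given the path, the variables $f_n(Y_{S_l})$
have mean $U_{n,m'}(f_n)$ and pairwise covariances at most $m'/(n-m')$. Therefore
\[
\E\big[(\bar f_n(Y_S)-U_{n,m'}(f_n))^2\big]\le\frac1q+\frac{m'}{n-m'}\to0 .
\]
By Lemma~\ref{le:var}, $\Var_\mu U_{n,m'}(f_n)\to0$. It follows that
\[
\E_\mu U_{n,m}(h_n)=\PP\big(\bar f_n(Y_S)>\pp{m'}f_n+\theta\big)\to1 .
\]
Since $U_{n,m}(h_n)\le1$, this proves (b).
\end{proof}

\end{document}
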